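# A Short Proof of the Oracle Inequality for Unsupervised Deep Equilibrium Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep equilibrium (DEQ) channel estimators can be trained without labels by minimizing Generalized Stein's Unbiased Risk Estimate (GSURE). Tian and Lian bounded the resulting loss in mean-squared error (MSE) relative to supervised training. Their proof establishes compressibility of the network outputs, solves a nonconvex extremal problem, and applies the restricted isometry property (RIP) block by block. We give a proof that needs none of these steps. The loss is at most the error in the null space of the measurement matrix, and the triangle inequality controls that error. The argument gives smaller constants and leaves the sparsity parameter free. Both improvements matter: the original hypotheses turn out to be mutually incompatible, whereas ours can be met.

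## I. Introduction

Large antenna arrays must estimate high-dimensional channels from few pilots. Learned estimators suit this task of large-scale channel estimation (LCE), but the true channels needed to supervise them are rarely available. One therefore wants to know how much accuracy is lost when training uses only the received signals. The main theorem of Tian and Lian [1] is an oracle inequality for this loss.

### A. Related Work

*1) Unsupervised estimation:* Eldar's GSURE [2] estimates the error in the row space of the measurement matrix. A loss confined to that space does not constrain the null-space component of an estimate [3, Proposition 1]. Known remedies use symmetries of the signals [3] or several measurement operators [4]. The second remedy has been combined with DEQ models [5] in [6].

*2) The oracle inequality:* The analysis in [1] concerns a single matrix, whose RIP is quoted from Haviv and Regev [7]. Three auxiliary theorems follow. The first bounds the tail energy of a vector with a given $\ell_1/\ell_2$ ratio, the second bounds that ratio for both trained networks, and the third compares full and projected errors through a block decomposition. A covariance argument then joins them. We know of no other proof.

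### B. Our Contributions

- **Direct proof:** We derive the inequality from one null-space estimate and three lemmas of a few lines each. No result of [1] is assumed. As in [1], the RIP of the random matrix rests on [7].
- **Stronger statement:** The sparsity parameter may be any integer $s\ge2$, and a denominator disappears from both constants. The original theorem is a corollary.
- **Range of validity:** We show that the hypotheses printed in [1] cannot all hold. Our proof does not use this fact, and we give examples that satisfy our hypotheses.

We take the bound $\|\mathbf h^\star\|\le\gamma\|\mathbf u\|$ from [1, Appendix D] and reprove it in one line. Lemma 3 adapts Welch's Frobenius-norm argument [8], whose use for RIP constants is described in [9, Section 6.1]. The passage to sampling without replacement is Hoeffding's convexity argument [10].

Sections II and III fix the model and the estimators. Section IV states the results, Section V examines their hypotheses, and Section VI concludes. The proofs for Section IV are in the appendices.

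*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\|\mathbf A\|_F$ is the Frobenius norm, and $\|\mathbf A\|_\infty$ is the largest absolute value of an entry. Logarithms are natural.

## II. System Model

The channel $\mathbf h\in\mathbb R^{2N}$, with $0<\mathbb E\|\mathbf h\|^2<\infty$, is observed through

$$\mathbf y=\mathbf A\mathbf h+\mathbf n,\qquad \mathbf A\in\mathbb R^{2M\times2N},\qquad \mathbf A\mathbf A^T=\mathbf I.$$

The noise $\mathbf n\sim\mathcal N(\mathbf 0,\frac{\sigma^2}{2}\mathbf C)$ is independent of $\mathbf h$. Risks are averaged over $(\mathbf h,\mathbf n)$ with $\mathbf A$ fixed. Put

$$\mathbf P=\mathbf A^T\mathbf A,\qquad \mathbf Q=\mathbf I-\mathbf P,\qquad \kappa=\frac MN,\qquad c=\max\{1,\|\mathbf C^{-1}\|\}.$$

Thus $\mathbf P$ and $\mathbf Q$ project orthogonally onto the row space and the null space of $\mathbf A$. The RIP constant $\delta_t$ of $\sqrt{N/M}\,\mathbf A$ is the least number such that every $t$-sparse $\mathbf z$ satisfies

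$$\kappa(1-\delta_t)\|\mathbf z\|^2\le\|\mathbf P\mathbf z\|^2\le\kappa(1+\delta_t)\|\mathbf z\|^2.\tag{1}$$

## III. GSURE-Based Unsupervised DEQ for LCE

### A. Deep Equilibrium Model

Given $\mathbf u=\mathbf A^T\mathbf C^{-1}\mathbf y$ and a step size $\eta>0$, the network returns the solution of

$$\mathbf h^\star=R_{\boldsymbol\Theta}(\mathbf B\mathbf h^\star+\eta\mathbf u),\qquad \mathbf B=\mathbf I-\eta\mathbf A^T\mathbf C^{-1}\mathbf A.\tag{2}$$

As in [1], we assume throughout that $\|\mathbf B\|\le1$ and that each $R_{\boldsymbol\Theta}$ is $L$-Lipschitz with $0<L<1$. The solution then exists and is unique. Write $\gamma=\eta L/(1-L)$.

### B. Generalized Stein's Unbiased Risk Estimate

The error of an estimate splits orthogonally:

$$\mathrm{MSE}(\mathbf h^\star)=\underbrace{\mathbb E\|\mathbf P(\mathbf h^\star-\mathbf h)\|^2}_{\mathrm{PMSE}(\mathbf h^\star)}+\mathbb E\|\mathbf Q(\mathbf h^\star-\mathbf h)\|^2.\tag{3}$$

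The training objective in [1] is the expected GSURE loss. It equals the projected error PMSE up to a constant independent of $\boldsymbol\Theta$ [2].

**Definition 1 (GSURE-Optimal and Oracle Estimates).** The estimates $\mathbf h_{\rm G}^\star$ and $\mathbf h_{\rm ora}^\star$ are the outputs of (2) for parameters minimizing PMSE and MSE, respectively. Their MSEs, divided by $\mathbb E\|\mathbf h\|^2$, are denoted $\mathrm{NMSE}_{\rm G}$ and $\mathrm{NMSE}_{\rm ora}$.

## IV. Performance Guarantees

**Assumption 1 (Sparse Channel).** The vector $\mathbf h$ has at most $2k$ nonzero entries.

**Assumption 2 (Projected Error).** For some $\beta\in(0,1)$, we have $\mathrm{PMSE}(\mathbf h^\star_{\rm G})\le\beta^2\,\mathbb E\|\mathbf P\mathbf h\|^2$.

In [1] this is required pointwise, together with $\|\mathbf h^\star_{\rm ora}-\mathbf h\|\le\omega\|\mathbf h\|$ for some $\omega\in(0,1)$. We need only the averaged form, and nothing about the oracle's error.

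**Assumption 3 (No Bias).** $R_{\boldsymbol\Theta}(\mathbf 0)=\mathbf 0$.

**Assumption 4 (Signal-to-Noise Ratio).** For some $\xi>0$, the inequality $\|\mathbf n\|\le\xi\|\mathbf A\mathbf h\|$ holds with probability at least $11/12$.

In [1] this event is required to have high probability. The fixed value $11/12$ suffices here.

### A. Main Result

For an integer $s\ge2$ and a number $\delta>0$, set

$$T=s+2k,\qquad \rho=\frac{T}{2N},\qquad \epsilon=\Big(1+\frac1{\sqrt\rho}\Big)\delta.$$

The bound involves the following function from [1], where $r$ is extended continuously to $x=1$:

$$g(s)=\sup_{0<x<2N-s}\frac{x\,r(x)^2}{1+(x+s-1)\,r(x)^2},\qquad r(x)=\frac{\sqrt{xs/(x+s-1)}-1}{x-1}.\tag{4}$$

**Theorem 1 (Oracle Inequality).** *Let $s\ge2$ be any integer and let $0<\delta\le1/2$.*

*(a) Suppose that Assumptions 1–4 hold and that*

$$\delta_{2T}\le\delta,\qquad M\ge 36c^2\,T/\delta.\tag{5}$$

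*Then*

$$0\le\mathrm{NMSE}_{\rm G}-\mathrm{NMSE}_{\rm ora}\le\big(\bar\epsilon_1\beta^2+\bar\epsilon_2\gamma^2g(s)\big)\,\delta(1+\delta),\tag{6}$$

*where*

$$\bar\epsilon_1=2\Big(1+\frac1{\sqrt\rho}\Big),\qquad \bar\epsilon_2=\frac{4\kappa(1-\rho)}{\rho}(1+\xi^2).$$

*(b) Let $\mathbf A$ consist of $2M$ distinct rows chosen uniformly at random from an orthogonal matrix $\mathbf U$ with $\|\mathbf U\|_\infty\le\zeta/\sqrt{2N}$. There is a constant $C$, depending only on $\zeta$ and $c$, such that*

$$M\ge\frac{C\zeta^2}{\delta^2}\,T\log^2\!\Big(\frac{2T}\delta\Big)\log^2\!\Big(\frac1\delta\Big)\log(2N)\tag{7}$$

*implies (5) with probability $1-N^{-\Omega(\log(T/\delta))}$.*

The theorem of Tian and Lian concerns the particular value $s=\max\{\lceil s_{\rm G}\rceil,\lceil s_{\rm ora}\rceil\}$, where

$$\begin{aligned}s_{\rm G}&=\frac{1+[\sqrt{2k}+2k(2N-2k)]\delta}{(1-\beta)(1-\delta_{2k})}\sqrt{2k}+\sqrt{2N}\left(\frac\beta{1-\beta}+\sqrt{1-\frac{(1-\beta)^2}{\gamma^2\|\mathbf C^{-1}\|^2(\beta+\xi)^2}}\right),\\ s_{\rm ora}&=\frac{\sqrt{2k}+\omega\sqrt{2N-2k}}{1-\omega}.\end{aligned}\tag{8}$$

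**Corollary 1 ([1, Theorem 1]).** *Take this value of $s$, suppose $\rho<1$ and $\epsilon<1$, and put $\epsilon_i=\bar\epsilon_i/(1-\epsilon^2)$. Let $\mathbf A$ be as in Theorem 1(b). Under Assumptions 1–4 and condition (7), with high probability $\delta_{2T}\le\delta$ and*

$$|\mathrm{NMSE}_{\rm G}-\mathrm{NMSE}_{\rm ora}|\le\big(\epsilon_1\beta^2+\epsilon_2\gamma^2g(s)\big)\,\delta(1+\delta).$$

This statement makes three conventions of [1] explicit.

- The conditions $\rho<1$ and $\epsilon<1$ say exactly that $\epsilon_1$ and $\epsilon_2$ are positive. The proof in [1] uses both.
- The symbol $\kappa$ is undefined in the original statement. Its derivation gives $M/N$, and any larger value only weakens the bound.
- No distribution for $\mathbf A$ is specified in [1]. We use the row sampling of its reference [7], with distinct rows so that $\mathbf A\mathbf A^T=\mathbf I$.

### B. Analysis of the Sparse Growth Bound

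In [1], the function $g$ arises from an extremal problem over compressible vectors. We need only a lower bound on it, which follows by evaluating (4) at one point.

**Lemma 1 (Lower Bound on $g$).** *If $2\le s\le N$, then $g(s)\ge1/18$.*

The calculation is in Appendix A.

### C. Roadmap to Main Theorem

Since $\mathbf h^\star_{\rm G}$ minimizes the first term of (3), the oracle can gain at most the second. To bound that term, we first control the energy of the network output.

**Lemma 2 (Output Energy).** *Under Assumptions 3 and 4, every output of (2) satisfies*

$$\mathbb E\|\mathbf h^\star\|^2\le2c^2\gamma^2(1+\xi^2)\,\mathbb E\|\mathbf P\mathbf h\|^2.$$

By (1), roughly a fraction $1-\kappa$ of the channel energy lies in the null space. The RIP also limits this fraction.

**Lemma 3 (Size of the Null Space).** *If $T\le N$ and $\delta_{2T}\le\delta$, then $1-\kappa\le\delta/(2\sqrt\rho)$.*

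Appendices B and C prove these lemmas. Appendix D combines them through the triangle inequality.

## V. Validation of the Hypotheses

Nothing in this section is used in the appendices.

*1) The original hypotheses:* Unit rows force $\zeta\ge1$. For $\delta\le1/2$ and $T\ge3$, we have $\log(2T/\delta)\log(1/\delta)\ge\log12\,\log2>1$. Hence, whenever $C\log(2N)\ge1$, condition (7) gives

$$N\ge M\ge T/\delta^2.$$

This conflicts with Corollary 1 in two ways. First, it gives $\epsilon>\delta/\sqrt\rho\ge\sqrt2$, so the denominator $1-\epsilon^2$ is negative. Second, it gives $T\le N\delta^2$, whereas (8) gives $T\ge(2N-2k)\delta+2k\ge2N\delta$.

Read literally, the original theorem is therefore vacuous already for $C=1$, whatever the distribution of $\mathbf A$ and the noise covariance. Theorem 1 removes the first conflict by deleting the denominator and the second by freeing $s$.

*2) The hypotheses of Theorem 1:* For fixed $s$, $k$, $\delta$, $\zeta$ and $c$, part (b) allows $M=O(\log N)$, so strong undersampling is covered.

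Part (a) also covers the regime $\epsilon\ll1$ intended in [1]. Delete two rows from a normalized Hadamard matrix of order $2N$, so that $M=N-1$. Every $2T$-sparse $\mathbf z$ has $\|\mathbf Q\mathbf z\|^2\le(2T/N)\|\mathbf z\|^2$, whence $\delta_{2T}\le2T/M$. Thus (5) holds with $\delta=36c^2T/M$, and $\epsilon\to0$ as $N\to\infty$ with $T$ and $c$ fixed.

In either regime, take a sparse channel that is almost surely nonzero, $\mathbf C=\mathbf I$, $\eta=1$, and the maps $R_a(\mathbf z)=a\mathbf z$ with $0\le a\le L$. The output is $a\mathbf u$, and Assumptions 1–4 hold for suitable $\beta$ and $\xi$.

*3) Size of the bound:* Assumption 2 and the triangle inequality give $\mathbb E\|\mathbf h_{\rm G}^\star\|^2\ge(1-\beta)^2\,\mathbb E\|\mathbf P\mathbf h\|^2$. By Lemma 2 and (12) below, the right side of (6) is therefore at least $4(1-\beta)^2$. Despite the factor $\delta$, neither (6) nor the original bound shows that the gap vanishes as $\delta\to0$.

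## VI. Conclusions

The oracle inequality of [1] follows, with smaller constants and for every $s\ge2$, from a direct estimate of the null-space error. Compressibility of the DEQ output plays no part. A guarantee that the gap actually vanishes would require a different bound.

## Appendix A: Proof of Lemma 1

Take $x=s-1$ in (4). Then $r(x)=1/(2+\sqrt{2s})$. Since $\sqrt{2s}\le s$ for $s\ge2$,

$$g(s)\ge\frac{s-1}{4s+4\sqrt{2s}+2}\ge\frac{s-1}{8s+2}\ge\frac1{18}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Equation (2) and Assumption 3 give $\|\mathbf h^\star\|\le L(\|\mathbf h^\star\|+\eta\|\mathbf u\|)$. Hence $\|\mathbf h^\star\|\le\gamma\|\mathbf u\|\le c\gamma\|\mathbf y\|$.

A centered Gaussian vector satisfies $\mathbb E\|\mathbf n\|^4\le3(\mathbb E\|\mathbf n\|^2)^2$. By Cauchy–Schwarz, the exceptional event in Assumption 4 therefore carries at most a fraction $\sqrt{3/12}=1/2$ of $\mathbb E\|\mathbf n\|^2$. Thus $\mathbb E\|\mathbf n\|^2\le2\xi^2\,\mathbb E\|\mathbf A\mathbf h\|^2$. Using independence and $\|\mathbf A\mathbf h\|=\|\mathbf P\mathbf h\|$, we obtain

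$$\mathbb E\|\mathbf y\|^2=\mathbb E\|\mathbf A\mathbf h\|^2+\mathbb E\|\mathbf n\|^2\le2(1+\xi^2)\,\mathbb E\|\mathbf P\mathbf h\|^2.\qquad\blacksquare$$

## Appendix C: Proof of Lemma 3

Let $\mathbf D=\mathbf P/\kappa-\mathbf I$. By (1), its principal submatrices of order at most $2T$ have norm at most $\delta$. The $T$ entries of largest magnitude in any column of $\mathbf D$ lie in one column of a principal submatrix of order at most $T+1$. Their squares therefore sum to at most $\delta^2$, and the whole column has squared norm at most $\delta^2/\rho$.

The eigenvalues of $\mathbf D$ are $1/\kappa-1$ and $-1$, with multiplicities $2M$ and $2N-2M$. Hence

$$\frac{1-\kappa}{\kappa}=\frac{\|\mathbf D\|_F^2}{2N}\le\frac{\delta^2}\rho.$$

Multiply by $\kappa(1-\kappa)\le1/4$ and take square roots. $\blacksquare$

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Part (a).** Write $\mathbf x=\mathbf h^\star_{\rm G}$. By Definition 1,

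$$\mathrm{MSE}(\mathbf x)\ge\mathrm{MSE}(\mathbf h^\star_{\rm ora})\ge\mathrm{PMSE}(\mathbf h^\star_{\rm ora})\ge\mathrm{PMSE}(\mathbf x).$$

Together with (3), this gives

$$0\le\mathrm{MSE}(\mathbf x)-\mathrm{MSE}(\mathbf h^\star_{\rm ora})\le\mathbb E\|\mathbf Q(\mathbf x-\mathbf h)\|^2.\tag{9}$$

Define $\mu\ge0$ by $1+\mu^2=1/(\kappa(1-\delta))$. Since $\mathbf h$ is $2T$-sparse, (1) gives $\|\mathbf Q\mathbf h\|\le\mu\|\mathbf P\mathbf h\|$. The triangle and Cauchy–Schwarz inequalities yield

$$\begin{aligned}\|\mathbf Q(\mathbf x-\mathbf h)\|&\le\|\mathbf Q\mathbf x\|+\mu\|\mathbf P\mathbf x\|+\mu\|\mathbf P(\mathbf x-\mathbf h)\|\\&\le\sqrt{1+\mu^2}\,\|\mathbf x\|+\mu\|\mathbf P(\mathbf x-\mathbf h)\|.\end{aligned}$$

Square, take expectations, and apply Assumption 2 and Lemma 2:

$$\mathbb E\|\mathbf Q(\mathbf x-\mathbf h)\|^2\le\big[2\mu^2\beta^2+4(1+\mu^2)c^2\gamma^2(1+\xi^2)\big]\,\mathbb E\|\mathbf P\mathbf h\|^2.$$

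Now $\mathbb E\|\mathbf P\mathbf h\|^2\le\kappa(1+\delta)\,\mathbb E\|\mathbf h\|^2$ by (1), and $\kappa(1+\mu^2)=1/(1-\delta)\le1+2\delta\le2$. Thus (9) becomes

$$\mathrm{NMSE}_{\rm G}-\mathrm{NMSE}_{\rm ora}\le\big[2(1-\kappa+2\delta)\beta^2+8c^2(1+\xi^2)\gamma^2\big](1+\delta).\tag{10}$$

It remains to compare coefficients. Condition (5) implies $\rho\le1/4$, so Lemma 3 gives

$$2(1-\kappa+2\delta)\le\frac{\delta}{\sqrt\rho}+4\delta\le\bar\epsilon_1\delta.\tag{11}$$

Also $\kappa(1-\rho)/\rho=2(1-\rho)M/T\ge M/T$, so Lemma 1 and (5) give

$$\bar\epsilon_2\,g(s)\,\delta\ge\frac{4M\delta}{18T}(1+\xi^2)\ge8c^2(1+\xi^2).\tag{12}$$

Substituting (11) and (12) into (10) proves (6). $\blacksquare$

**Part (b).** Since $\zeta\ge1$, $T\ge3$ and $\delta\le1/2$, condition (7) gives $N\ge M\ge CT/\delta$. Taking $C$ large yields the second condition in (5) and makes $N$ large.

The first condition comes from the following case of [7, Theorem 4.1]. Let $\mathbf v_j^T$ be the rows of $\mathbf U$. For sufficiently large $N$ and sufficiently small $\alpha,\theta>0$, there is an integer

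$$m=O\big(\alpha^{-1}\theta^{-1}\log^2(1/\alpha)\log^2(1/\theta)\log(2N)\big)$$

with this property. If $j_1,\dots,j_m$ are independent uniform indices and $\mathbf G=\frac{2N}m\sum_l\mathbf v_{j_l}\mathbf v_{j_l}^T$, then outside an event $F$ of probability $N^{-\Omega(\log(1/\theta))}$,

$$|\mathbf z^T(\mathbf G-\mathbf I)\mathbf z|\le\alpha\|\mathbf z\|^2+\theta\zeta^2\|\mathbf z\|_1^2\qquad\text{for all }\mathbf z.$$

Choose $\alpha=a\delta$ and $\theta=a\delta/(2T\zeta^2)$, with a small absolute constant $a\le1/4$. For large $C$, (7) ensures $m\le2M$. On $2T$-sparse unit vectors, the left side is at most $\delta/2$ outside $F$. It is always at most $2T\zeta^2$, because $0\le\mathbf z^T\mathbf G\mathbf z\le\zeta^2\|\mathbf z\|_1^2$.

To pass to distinct rows, let $S$ be a uniformly random set of $2M$ indices containing $j_1,\dots,j_m$, and form $\mathbf A$ from these rows. By symmetry, $S$ is uniformly distributed and $\mathbb E[\mathbf G\mid S]=\mathbf P/\kappa$. Consequently,

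$$\delta_{2T}\le\delta/2+2T\zeta^2\Pr(F\mid S).$$

Markov's inequality gives $\Pr(\delta_{2T}>\delta)\le\Pr(F)/\theta=N^{-\Omega(\log(T/\delta))}$. $\blacksquare$

**Corollary 1.** The conditions $\rho<1$ and $\epsilon<1$ imply $\delta<1/2$ and $\epsilon_i\ge\bar\epsilon_i$. Also $s_{\rm ora}>1$, so $s\ge2$. Apply part (b) with the largest integer $T$ satisfying (7). This gives (5) for all smaller $T$ at once, so it does not matter that (8) may depend on $\mathbf A$. Part (a) then gives the inequality. $\blacksquare$
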